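\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sep}{\sigma_\eps}
\newcommand{\se}{\Sigma_E}
\newcommand{\re}{{\rm r_e}(\Sigma_E)}
\newcommand{\tr}{{\rm tr}}
\newcommand{\wh}{\widehat}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\DC}{{\rm DC}}
\newcommand{\aco}{{\rm absconv}}
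\newcommand{\cst}{{\rm const}}

\title{Interpolating Neural Networks in Factor Regression:\\ Metric Entropy and the Critical Noise Level at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ReLU networks of fixed depth $L$ and unrestricted width that interpolate $n$ noisy observations with the smallest sum of squared weights. The data follow the nonlinear factor regression model $X=AZ+E$, $y=f^*(Z)+\eps$, with $K\ge3$ factors. Unlike the linear minimum-norm predictor, these networks need the features to be noisy, and we find how noisy. Up to logarithms, the critical value of $\tr\,{\rm Cov}(E)/\|A\|^2$ is $n^{-3/K}$ for $L=2$ and $n^{-12/(K(K+3))}$ for every $L\ge3$. Above it, under the usual conditions of the linear theory, the clipped network is consistent whatever the law of the bounded factors. Below it, the network stores the label noise as a function of the factors, and this guarantee fails.

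The threshold is a consequence of our main result, which determines the metric entropy of norm-bounded deep ReLU networks on $\R^K$ up to logarithms. Its exponent was known to lie between the two-layer value $2K/(K+3)$ and $2$. We prove that it equals $2K(K+3)/(K^2+3K+12)$ at every depth $L\ge3$. Thus the third layer raises the exponent and no later layer does. We also find the exponent under the path norm, where every layer raises it.
\end{abstract}

\section{Introduction}

The theory of benign overfitting was prompted by deep networks that fit noisy labels and still predict well, but it is most complete for linear predictors \cite{bllt,tb}. Bunea, Strimas-Mackey and Wegkamp \cite{bsw} identified factor regression as a natural setting for the linear phenomenon. There the features $X=AZ+E\in\R^p$ and the response are both driven by a latent vector $Z\in\R^K$, and the minimum-norm linear predictor adapts to the dimension $K$ without being told about it. Write $\se={\rm Cov}(E)$ and
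\[
\re=\frac{\tr(\se)}{\|\se\|},\qquad \tau=\frac{\tr(\se)}{\|A\|^2}.
\]
For fixed $K$ and well-conditioned factors, their excess risk bound has order $\tau/n+n/\re+1/n$, up to a logarithm. A small noise level $\tau$ can only improve this bound. When $E=0$, they show that the predictor equals least squares on the unobserved factors.

We ask what becomes of this adaptation when the predictor is a deep network and the response is a nonlinear function of $Z$. A network can put the label noise in two places. It can use the idiosyncratic directions $E_i$, as a linear predictor does, and this hardly affects new predictions. It can also bend its dependence on the $K$ factors until the labels are fitted. The first option costs a norm of order $\sqrt{n/\tau}$. To learn which option a minimum-norm network takes, we must know the price of the second:
\begin{center}
\emph{How large a norm does a network of depth $L$ need to fit $n$ labels in $K$ dimensions?}
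\end{center}
This is a question about the metric entropy of the unit ball of the norm. If the entropy at scale $\delta$ is $\delta^{-\alpha}$, one expects the price $n^{1/\alpha}$. For two layers, $\alpha=2K/(K+3)$ \cite{sx}. For deeper networks the available upper bounds have exponent $2$ \cite{nts,grs,bk}, and the lower bound is the one inherited from two layers. This gap is recorded in the recent work \cite{nn}. It matters here, because the exponent $2$ allows the price $\sqrt n$ and so leaves the answer undecided for all small $\tau$.

Our main result, Theorem \ref{thm:entropy}, closes the gap for all $K\ge3$ and all depths. Define
\begin{equation}\label{alpha}
\alpha_2=\frac{2K}{K+3},\qquad \frac1{\alpha_{l+1}}=\frac12+\frac{2-\alpha_l}{K}\quad(l\ge2),
\qquad\text{so that}\qquad \alpha_3=\frac{2K(K+3)}{K^2+3K+12}.
\end{equation}
For the norm induced by weight decay, the exponent is $\alpha_3$ at every depth $L\ge3$. For the path norm it is $\alpha_L$. Theorem \ref{thm:factor} then shows that the interpolating network changes its behavior at $\tau_*=n^{1-2/\alpha}$. Table \ref{tab} collects the results.

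\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Norm and depth & Entropy exponent $\alpha$ & Critical noise level $\tau_*$\\ \hline
Either norm, $L=2$ & $2K/(K+3)$, known \cite{sx} & $n^{-3/K}$\\ \hline
Weight norm, every $L\ge3$ & $2K(K+3)/(K^2+3K+12)$ & $n^{-12/(K(K+3))}$\\ \hline
Path norm, $L\ge3$ & $\alpha_L$, increasing to $\min(2,K/2)$ & $n^{1-2/\alpha_L}$\\ \hline
\end{tabular}
\caption{Results for $K\ge3$, up to logarithmic factors. In each row, fitting $n$ arbitrary labels on the latent space costs norm $n^{1/\alpha}$, and the minimax regression rate over the unit ball is $n^{-2/(2+\alpha)}$.}
\label{tab}
\end{table}

Section \ref{sec:latent} defines the two norms and gives the entropy theorem with its first consequences. Section \ref{sec:factor} treats interpolation under the factor regression model and ends with a comparison to earlier work. The proofs are in the Appendix.

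\subsection{Notation}
We write $|v|$ for the Euclidean norm of a vector, and $\|W\|$, $\|W\|_F$, $W^+$ for the operator norm, Frobenius norm and pseudo-inverse of a matrix. Further, $x_+=\max(x,0)$ and $a\wedge b=\min(a,b)$. The closed unit ball of $\R^K$ is $\Omega$, and $L_q$ norms refer to the uniform probability on $\Omega$. The entropy $H_q(\cF,\delta)$ is the logarithm of the least number of $L_q$ balls of radius $\delta$, centered in $\cF$, that cover $\cF$. The absolutely convex hull of $\cD$ is $\aco\,\cD$.

Throughout, $K\ge3$ and $L\ge2$ are fixed. Constants $c,C$, and those implied by $\lesssim$, may depend on $K$ and $L$ and, for the results of Section \ref{sec:factor}, on the constants in Assumption \ref{ass}. They never depend on $n$, $p$ or the widths.

\section{Norm-bounded networks on the latent space}\label{sec:latent}

\subsection{The weight norm and the path norm}

A network of depth $L$ on $\R^d$ computes
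\[
h_0=x,\qquad h_l=(W_lh_{l-1}+b_l)_+\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1}+b_L\in\R .
\]
The widths are finite but arbitrary, and the biases are not penalized. Its \emph{weight norm} and \emph{path norm} are
\[
\sW=\prod_{l=1}^L\|W_l\|_F,\qquad \sP=\bar W_L\cdots\bar W_2\,w .
\]
Here $\bar W_l$ is the entrywise absolute value of $W_l$, and $w$ lists the Euclidean norms of the rows of $W_1$. Clearly $\sP\le\sW$. The layers can be rescaled without changing $f$, and the infimum of $\sum_l\|W_l\|_F^2$ over such rescalings is $L\sW^{2/L}$. Minimizing $\sW$ is therefore the same as minimizing the weight decay penalty.

For $f:\Omega\to\R$, let $\|f\|_{\sW,L}$ be the infimum of all $t$ such that $f$ is a uniform limit on $\Omega$ of depth-$L$ networks with $\sW\le t$. Define $\|f\|_{\sP,L}$ in the same way. The unit balls are
\[
\cW_L=\{f:\|f\|_{\sW,L}\le1,\ |f(0)|\le1\},\qquad \cP_L=\{f:\|f\|_{\sP,L}\le1,\ |f(0)|\le1\}.
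\]
Both functionals are homogeneous and ignore additive constants. Both are non-increasing in $L$, since a unit with a large bias passes a bounded signal unchanged. The path norm is subadditive. Placing two networks side by side, each with layers of equal Frobenius norm, shows that $\sW^{2/L}$ is subadditive. Hence for either norm
\begin{equation}\label{sum}
\|f+g\|^{2/L}\le\|f\|^{2/L}+\|g\|^{2/L}.
\end{equation}
To treat both at once, we let $(\|\cdot\|,\cF,\alpha)$ denote either
\[
(\|\cdot\|_{\sW,L},\ \cW_L,\ \alpha_{L\wedge3})\qquad\text{or}\qquad(\|\cdot\|_{\sP,L},\ \cP_L,\ \alpha_L).
\]
The map in (\ref{alpha}) is increasing, with fixed points $2$ and $K/2$. It follows that $1\le\alpha_2<\alpha_3<\cdots$ and $\alpha_l\to\min(2,K/2)$.

\subsection{Metric entropy at every depth}

\begin{thm}[Main result: entropy of norm-bounded networks]\label{thm:entropy}
For either norm, every $1\le q\le\infty$ and every $0<\delta<c$,
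\[
c\,\delta^{-\alpha}\ \le\ H_q(\cF,\delta)\ \le\ C\,\delta^{-\alpha}\log^C(1/\delta).
\]
\end{thm}

In particular, no multiple of $\cP_L$ contains $\cP_{L+1}$, so the path norm classes form a strict hierarchy. Also, no multiple of $\cW_L$ contains $\cP_4$, however large $L$ is.

The lower bound comes from an explicit family. Fix a smooth $\phi:\R\to[0,1]$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. A \emph{bump array of frequency} $\omega\ge1$ is a function
\begin{equation}\label{array}
\sum_{j\in\mathbb Z^K}b_j\Phi_j(z),\qquad \Phi_j(z)=\prod_{i=1}^K\phi(\omega z_i-s_i-j_i),\qquad |b_j|\le1,\quad s\in\R^K .
\end{equation}

\begin{prop}\label{prop:array}
For either norm, every bump array $f$ of frequency $\omega$ satisfies $\|f\|\lesssim\omega^{K/\alpha}$.
\end{prop}

\begin{remark}\label{rem:idea}
The recursion (\ref{alpha}) can be read as follows. A bounded function of one coordinate that oscillates at frequency $\omega$ costs only $\omega^2$. For the same price, depth $l$ provides an arbitrary array with $\omega^{2\alpha_l}$ bumps. One more layer can multiply this coarse array by $K$ oscillating functions, one for each coordinate. Averages of such products give all arrays with $\omega^K$ bumps, at an extra cost equal to the square root of $\omega^K/\omega^{2\alpha_l}$. The total is $\omega^{2+K/2-\alpha_l}=\omega^{K/\alpha_{l+1}}$.

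Under the path norm, each product may have its own subnetwork, and the step can be repeated. Under the weight norm, the products have to share their hidden layers. We prove that $m$ outputs sharing their hidden layers have joint entropy at most $\sqrt m\,\delta^{-\alpha_3}+m\,\delta^{-\alpha_2}$, up to logarithms. This bound reproduces itself when a layer is added, which is why the exponent stops at $\alpha_3$.
\end{remark}

The next corollary answers the question raised in the introduction. It also gives the optimal rate for an oracle that observes the factors.

\begin{cor}\label{cor}
For either norm, the following hold for large $n$.
\begin{enumerate}
\item On $n$ points of $\Omega$ with mutual distances at least $c_0n^{-1/K}$, any labels in $[-1,1]$ are fitted by a function of norm at most $C(c_0)\,n^{1/\alpha}$. On any $n$ points of $\Omega$, some labels in $\{-1,1\}$ require norm at least $c\,n^{1/\alpha}/\log^Cn$.
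\item Suppose that $(Z_i,f(Z_i)+\eps_i)_{i\le n}$ are observed, with independent $Z_i$ uniform on $\Omega$ and $\eps_i\sim N(0,1)$. The minimax squared $L_2$ risk over $f\in\cF$ lies between $c\,n^{-2/(2+\alpha)}$ and $C\,n^{-2/(2+\alpha)}\log^Cn$.
\end{enumerate}
\end{cor}

\section{Minimum-norm network prediction in factor regression}\label{sec:factor}

\subsection{The model and its risk benchmarks}

The data $(X_i,y_i)_{i\le n}$ are independent copies of
\begin{equation}\label{model}
X=AZ+E,\qquad y=f^*(Z)+\eps,
\end{equation}
where $Z\in\R^K$, $E\in\R^p$ and $\eps\in\R$ are independent. The dimension $p$, the matrices $A$ and $\se$, and the law of $Z$ may change with $n$.

\begin{ass}\label{ass}
The matrix $A$ has rank $K$ and bounded condition number, and $Z\in\Omega$. The feature noise is $E=\se^{1/2}\tilde E$, where $\se\ne0$ and $\tilde E$ has independent, centered entries with unit variance and bounded sub-Gaussian norms. The label noise is $N(0,\sep^2)$ with $\sep>0$ fixed. Finally, $\|f^*\|\le B$ and $\|f^*\|_\infty\le B$ for a fixed $B$.
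\end{ass}

Let $\wh f$ be a depth-$L$ network on $\R^p$ with $\wh f(X_i)=y_i$ for all $i$, whose norm $\wh N$ is within a factor $1+1/n$ of the infimum among such networks. The norm is $\sW$ or $\sP$, according to the choice made in Section \ref{sec:latent}. Our bounds hold for all such $\wh f$ simultaneously. The definition of $\wh f$ uses neither $A$ nor $K$.

We assess a predictor $f$ in two ways:
\[
R(f)=\EE\,(f(X)-y)^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n\EE\,\big(f(AZ_i+E)-f^*(Z_i)-\eps\big)^2 .
\]
The expectations are over fresh $Z,E,\eps$, with the training data held fixed. Thus $R$ is the prediction risk for a new individual. The \emph{replicate risk} $R_n$ is the prediction risk when the training individuals are measured again. For both, the benchmark is $\sep^2$, attained by an oracle that knows $f^*$ and sees the factors. Repeating the old label $y_i$ has replicate risk close to $2\sep^2$. When evaluating $R$ we use the clipped prediction $[f]$, the projection of $f$ onto $[-B-1,B+1]$.

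\subsection{The critical noise level}

The \emph{latent function} of the network is $\wh F(z)=\wh f(Az)$. For a function $G$ on $\Omega$, write $\|y-G\|_n^2=n^{-1}\sum_i(y_i-G(Z_i))^2$, and put $\lambda=\sqrt{\tau/n}$. The following proposition says that $\wh F$ has norm $O(1/\lambda)$, and that it fits the labels about as well as any function of norm $o(1/\lambda)$.

\begin{prop}\label{prop:compare}
Suppose that Assumption \ref{ass} holds and $\re\ge Cn$. Fix $D>0$. With probability at least $1-4e^{-n}$, every $G$ with $\lambda\|G\|\le D$ and $\|y-G\|_n\le D$ satisfies
\[
\max\Big\{\|y-\wh F\|_n,\ \lambda\|A\|\wh N\Big\}\le\|y-G\|_n+C(D)\left\{(\lambda\|G\|)^{2/L}+\sqrt{\frac n{\re}}+\frac1n\right\}.
\]
Moreover, $\|\wh F\|\le\|A\|\wh N$.
\end{prop}

The budget $1/\lambda$ meets the price $n^{1/\alpha}$ of Corollary \ref{cor} when $\tau$ equals
\[
\tau_*=n^{1-2/\alpha}.
\]

\begin{thm}[Phase transition for interpolating networks]\label{thm:factor}
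Suppose that model (\ref{model}) and Assumption \ref{ass} hold. There is a constant $C_0$ for which the following are true.
\begin{enumerate}
\item Let $\re\ge C_0n$ and $\tau_*\log^{C_0}n\le\tau\le n$. For every law of $Z$, with probability at least $1-C/n$,
\[
\max\big\{R([\wh f]),\,R_n(\wh f)\big\}-\sep^2\ \lesssim\ \Big(\frac\tau n\Big)^{1/L}+\sqrt{\frac n{\re}}+\Big(\frac{\tau_*\log^{C_0}n}{\tau}\Big)^{1/4}.
\]
\item Let $\re/n\to\infty$ and $\tau/\tau_*\to0$. If $Z$ has a density bounded uniformly in $n$, then
\[
\|y-\wh F\|_n\to0\qquad\text{and}\qquad R_n(\wh f)\to2\sep^2\qquad\text{in probability.}
\]
\item Let $\re/n\to\infty$ and $\tau/\tau_*\to0$. There are laws of $Z$, depending on $n$, such that for large $n$, with probability at least $1/2$,
\[
R(\wh f)\ \ge\ R([\wh f])\ \ge\ \sep^2+c .
\]
\end{enumerate}
\end{thm}

By parts 1 and 2, the limiting replicate risk jumps from $\sep^2$ to $2\sep^2$ within a logarithmic window around $\tau_*$. By parts 1 and 3, the same window is the boundary for out-of-sample consistency uniformly over the law of the factors.

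\begin{remark}
When ${\rm Cov}(Z)$ has eigenvalues of constant order, the signal-to-noise ratio $\xi$ of \cite{bsw} satisfies $\tau\asymp\re/\xi$. For weight decay and $L\ge3$, the benign region is then, up to logarithms,
\[
\frac{\re}{n}\ \ll\ \xi\ \ll\ \re\cdot n^{12/(K(K+3))}.
\]
The left end is the condition of the linear theory. It cannot be dropped: if $\tau/n\to\infty$, Proposition \ref{prop:compare} with $G=0$ shows that $\wh F$ is asymptotically constant. The right end has no linear counterpart. The standard model with pervasive factors, $\xi\asymp\re\asymp p\gg n$, lies inside the region at every depth.
\end{remark}

\begin{remark}
Several questions are not settled here. We do not optimize the logarithms or the rate in part 1. Our upper bound on the entropy uses $\alpha_2\ge1$, which excludes $K\le2$. Below the threshold we do not determine $R(\wh f)$ for a fixed density of $Z$. Finally, the results concern minimizers of the norm and say nothing about how to compute them.
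\end{remark}

\subsection{Comparison to existing results}

\paragraph{Entropy.} For $L=2$, Siegel and Xu \cite{sx} determined the $L_2$ entropy without logarithms. Uniform approximation is treated in \cite{bach,msx}, and the corresponding regression rate in \cite{pn,yz}. We claim nothing new about the entropy at that depth.

For deeper networks, the Rademacher and covering bounds of \cite{nts,grs,bk} correspond to the exponent $2$. They have mild dependence on the dimension, and some on the depth, which our constants do not. Function spaces built on path norms were studied by E and Wojtowytsch \cite{ew} and by Nakhleh and Nowak \cite{nn}, with conventions that differ in detail from ours. The latter prove an upper bound of main order $\delta^{-2}$ and the lower bound $\delta^{-2K/(K+3)}$. For $K=3$, the better upper bound $\delta^{-3/2}$ can be read off from Bronshtein's theorem on convex functions \cite{bron}. Theorem \ref{thm:entropy} shows that, for the classes defined here, none of these exponents is the true one at any fixed depth $L\ge3$.

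\paragraph{Interpolation.} Linear prediction in factor models is analyzed in \cite{bsw,bing}, and linear interpolation in other norms in \cite{bs}. The idea behind Proposition \ref{prop:compare}, that many weak features act as a penalty on the strong ones, comes from the linear theory \cite{bllt,zss}. Zhou, Dai, Koehler and Srebro \cite{zdks} carried it to a single ReLU unit, and gave a related bound for weight-tied networks. For two-layer networks, \cite{kys,jvs} show that overfitting is not benign in one dimension, and \cite{kys} obtain benign overfitting in very high dimension for classification with a constant target. Yang and Zhou \cite{yz} ask whether minimum-norm shallow networks are consistent. Theorem \ref{thm:factor} locates the boundary between the two behaviors in model (\ref{model}), at every depth.

\paragraph{Tools.} Our upper bound uses Maurey's sampling argument \cite{pisier}, with variance reduction in the spirit of \cite{makovoz} and chaining of convex hulls as in \cite{ckp}. It also uses the representation of ReLU networks as differences of convex functions \cite{znl}, and Dudley's approximation of convex bodies \cite{dudley}. The new steps are to reduce the variance by interpolating on a Dudley partition adapted to the network, and to run the induction over many outputs at once. Our lower bound uses the Radon representation of two-layer networks \cite{owss,mao} and a Kashin-type representation \cite{lv}.

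\appendix
\section{Proofs for Section \ref{sec:latent}}

By homogeneity, the networks of depth $l+1$ with $\sP\le1$ compute exactly the finite sums
\begin{equation}\label{peel}
\cst+\sum_k\gamma_k(g_k)_+,\qquad\sum_k|\gamma_k|\le1,
\end{equation}
in which each $g_k$ is a network of depth $l$ with $\sP\le1$. Let $\DC(t)$ denote the differences of two convex, $t$-Lipschitz functions.

\begin{lemma}\label{lem:basic}
Let $f$ be a network on $\R^d$ with $\sP\le1$.
\begin{enumerate}
\item $f$ is $1$-Lipschitz, and $f,f_+\in\DC(1)$.
\item If $(x,e)$ is a pair of random vectors with $\EE(w^\top e)^2\le s^2|w|^2$ for all $w$, then $\EE(f(x+e)-f(x))^2\le s^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Affine functions with slope of norm at most one have these properties. The properties pass from $g$ to $g_+$, because $x\mapsto x_+$ is $1$-Lipschitz and $(\varphi-\psi)_+=\max(\varphi,\psi)-\psi$. They pass to the sums (\ref{peel}) by the triangle inequality.
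\end{proof}

\subsection{Proof of Proposition \ref{prop:array}}

\paragraph{Step 1: A common first layer.}
For $\psi\in C^2(\R)$ and $|x|\le1$, Taylor's formula gives
\begin{equation}\label{taylor}
\psi(x)=\cst+\psi'(-1)\int_{-2}^{-1}(x-t)_+\,dt+\int_{-1}^1\psi''(t)(x-t)_+\,dt .
\end{equation}
Let $\nu$ be the average of $K+1$ laws on the unit sphere: the uniform law and the point masses at the coordinate vectors. Let $\mu=\nu\otimes{\rm Unif}[-2,1]$. Define $\|g\|_\cH$ as the infimum of $\|\beta\|_{L_2(\mu)}$ over the representations
\[
g(z)=\cst+\int\beta(\theta,t)(\theta^\top z-t)_+\,d\mu(\theta,t),\qquad z\in\Omega .
\]
By (\ref{taylor}), for any signs $e_j$ and any coordinate $i$,
\begin{equation}\label{carrier}
\Big\|\sum_{j\in\mathbb Z}e_j\phi(\omega z_i-s_i-j)\Big\|_\cH\lesssim\omega^2 .
\end{equation}
For smooth, compactly supported $g$, Fourier inversion in polar coordinates reads $g(z)=\int_{S^{K-1}}g_\theta(\theta^\top z)\,d\theta$, with the real functions
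\[
g_\theta(t)=\frac1{2(2\pi)^K}\int_\R\hat g(r\theta)|r|^{K-1}e^{irt}\,dr .
\]
By Plancherel's theorem,
\[
\int_{S^{K-1}}\Big(\|g_\theta'\|^2_{L_2(\R)}+\|g_\theta''\|^2_{L_2(\R)}\Big)d\theta\lesssim\int_{\R^K}|\hat g(\zeta)|^2\big(|\zeta|^{K+1}+|\zeta|^{K+3}\big)\,d\zeta .
\]
The integrand on the left also bounds $|g_\theta'(-1)|^2$. Applying (\ref{taylor}) to each $g_\theta$ shows that $\|g\|_\cH$ is at most a constant times the Sobolev norm of $g$ of order $(K+3)/2$.

In a bump array $f$ we may delete the bumps that miss $\Omega$. Its Sobolev norm of integer order $k$ is then $O(\omega^k)$. Interpolating between integer orders gives
\begin{equation}\label{base}
\|f\|_\cH\lesssim\omega^{(K+3)/2}=\omega^{K/\alpha_2}.
\end{equation}

Partition the support of $\mu$ into small cells with masses $\mu_k>0$ and representatives $(\theta_k,t_k)$. The units $\sqrt{\mu_k}(\theta_k^\top z-t_k)_+$ form a first layer with $\|W_1\|_F=1$. The output weights $v_k=\mu_k^{-1/2}\int_{{\rm cell}\ k}\beta\,d\mu$ satisfy $|v|\le\|\beta\|_{L_2(\mu)}$, and the network tends uniformly to $g$ as the cells shrink. Thus $\|g\|_{\sW,2}\le\|g\|_\cH$, and the first layer used does not depend on $g$. With (\ref{base}), this settles $L=2$.

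From now on $\|\cdot\|_*$ is either $\|\cdot\|_\cH$, in which case we set $l=2$, or $\|\cdot\|_{\sP,l}$ for some $l\ge2$. It is a seminorm dominated by $\|\cdot\|_\cH$. Let $\cA$ be the uniform closure of the sums (\ref{peel}) with $\|g_k\|_*\le1$. This set is convex and symmetric. In the two cases, respectively,
\begin{equation}\label{lift}
f\in\cA\ \Longrightarrow\ \|f\|_{\sW,3}\le1,\qquad\qquad f\in\cA\ \Longrightarrow\ \|f\|_{\sP,l+1}\le1 .
\end{equation}
The second implication is (\ref{peel}). For the first, approximate all $g_k$ using the common first layer and output vectors $v^{(k)}$. Take $|\gamma_k|^{1/2}v^{(k)}$ as the rows of $W_2$ and ${\rm sign}(\gamma_k)|\gamma_k|^{1/2}$ as the entries of $W_3$.

\paragraph{Step 2: Products.}
Apply Step 1 in dimension $K+1$, after rescaling and a smooth cutoff. It shows that $x_0x_1\cdots x_K$ is a uniform limit on $[-1,1]^{K+1}$ of sums $\cst+\sum_k\gamma_k(\theta_k^\top x-t_k)_+$ with $|\theta_k|=1$ and $\sum_k|\gamma_k|\le C$. Substituting functions for the variables, we get
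\begin{equation}\label{product}
\|g_i\|_\infty\le1\ \text{ and }\ \|g_i\|_*\le t\quad(0\le i\le K)\qquad\Longrightarrow\qquad g_0g_1\cdots g_K\in Ct\,\cA .
\end{equation}

\paragraph{Step 3: Encoding a block of coefficients.}
Let $e_{i,j}$, for $i\le K$ and $j\in\mathbb Z$, be independent random signs. For $j\in\mathbb Z^K$ put $\chi_j=\prod_ie_{i,j_i}$. Let $I=I_1\times\cdots\times I_K\subset\mathbb Z^K$ be a box with $m$ indices on each side, and let $|b_j|\le1$. We claim that there is a random variable $w_I$, depending only on the $e_{i,j}$ with $j\in I_i$, such that
\begin{equation}\label{kashin}
|w_I|\le(3m)^{K/2},\qquad\EE[w_I\chi_j]=b_j1\{j\in I\}\quad\text{for all }j\in\mathbb Z^K .
\end{equation}
For $Y=\sum_{j\in I}v_j\chi_j$ we have $\EE Y^2=|v|^2$ and $\EE Y^4\le3^K|v|^4$. The second bound follows by induction on $K$: writing $Y=\sum_ke_{1,k}Y_k$, we have $\EE Y^4\le3\EE(\sum_kY_k^2)^2\le3\{\sum_k(\EE Y_k^4)^{1/2}\}^2$. H\"older's inequality then gives $\EE|Y|\ge3^{-K/2}|v|$.

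The functional $Y\mapsto\sum_jv_jb_j$ therefore has norm at most $(3m)^{K/2}$ with respect to $\EE|Y|$. The Hahn--Banach theorem provides $w_I$ satisfying (\ref{kashin}) for $j\in I$. If $j\notin I$, then $\chi_j$ contains a sign on which $w_I$ does not depend, and the expectation vanishes.

\paragraph{Step 4: The recursion.}
Assume that all arrays of frequency $\omega'\ge1$ have $\|\cdot\|_*\lesssim(\omega')^{K/\alpha_l}$. For $l=2$ this is (\ref{base}). Let $f$ be the array (\ref{array}), and put
\[
m=\lceil\omega^{1-2\alpha_l/K}\rceil,\qquad\omega'=\omega/(2m).
\]
Since $\alpha_l<K/2$, we have $\omega^{2\alpha_l/K}/4\le\omega'\le\omega^{2\alpha_l/K}$. Bounded frequencies $\omega$ are covered by (\ref{base}), so we may assume $\omega'\ge1$.

Partition $\mathbb Z^K$ into the boxes $mk+\{0,\dots,m-1\}^K$, and color them by $k$ modulo $2$. Fix one of the $2^K$ colors. In the variable $\omega z-s$, the bumps of a box lie in a cube of side $m$, and the cubes of our color repeat with period $2m$. So there is a system of bumps $\Psi_I$ of frequency $\omega'$, one for each box $I$ of this color, with $\Psi_I=1$ on the cube of $I$. Define
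\[
g_0=(3m)^{-K/2}\sum_Iw_I\Psi_I,\qquad g_i(z)=\sum_{j\in\mathbb Z}e_{i,j}\phi(\omega z_i-s_i-j)\quad(1\le i\le K).
\]
These functions are bounded by one. The function $g_0$ is an array of frequency $\omega'$, so $\|g_0\|_*\lesssim\omega^2$. The same bound holds for the other $g_i$ by (\ref{carrier}). Since $g_1\cdots g_K=\sum_j\chi_j\Phi_j$, identity (\ref{kashin}) gives
\[
\sum_I\sum_{j\in I}b_j\Phi_j=(3m)^{K/2}\,\EE[g_0g_1\cdots g_K].
\]
On $\Omega$ the expectation is a finite average. We apply (\ref{product}), use the convexity of $\cA$, and sum over the colors. The result is $f\in Cm^{K/2}\omega^2\cA$, where
\[
m^{K/2}\omega^2\lesssim\omega^{K/2-\alpha_l+2}=\omega^{K/\alpha_{l+1}}.
\]
By (\ref{lift}), this proves the claim for the weight norm at depth three, and hence at all greater depths. For the path norm it is the induction step from $l$ to $l+1$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:entropy}}

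\subsubsection*{The lower bound}
For large $\omega$, at least $c\omega^K$ bumps lie inside $\Omega$. The Varshamov--Gilbert lemma \cite[Lemma 2.9]{tsy} yields $\exp(c\omega^K)$ arrays with mutual $L_1$ distances at least $c$. By Proposition \ref{prop:array}, their multiples by $c\omega^{-K/\alpha}$ lie in $\cF$. Taking $\omega^K=c\delta^{-\alpha}$ with $c$ small proves the lower bound for all $q\ge1$.

\subsubsection*{Interpolation on an adapted partition}
For the upper bound it suffices to treat $q=\infty$ and finite networks. The first lemma approximates all units of a layer, in a weighted average sense, by piecewise affine functions on one partition. The partition depends on the network but has a short description.

\begin{lemma}\label{lem:partition}
For $0<\eta\le1$ there is a family $\cQ_\eta$ of linear operators on functions on $\Omega$, with $\log|\cQ_\eta|\lesssim\eta^{-K}\log(2/\eta)$, such that the following hold.
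\begin{enumerate}
\item For each $Q\in\cQ_\eta$, the function $Qu$ depends only on the values of $u$ at $O(\eta^{-K})$ nodes. It is bounded by $K+1$ times the largest absolute value of $u$ at these nodes.
\item Given finitely many $u_k\in\DC(2)$ and weights $\mu_k\ge0$ with $\sum_k\mu_k\le2$, some $Q\in\cQ_\eta$ satisfies
\[
\sum_k\mu_k|u_k(z)-Qu_k(z)|\lesssim\eta^2,\qquad\max_k|u_k(z)-Qu_k(z)|\lesssim\eta\qquad\text{for all }z\in\Omega.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u_k=\varphi_k-\psi_k$, where $\varphi_k,\psi_k$ are convex and $2$-Lipschitz. Let
\[
U(z)=|z|^2/2+\sum_k\mu_k\{\varphi_k(z)+\psi_k(z)\}+\cst,\qquad U(0)=0 .
\]
Fix a subgradient of each $\varphi_k$ and $\psi_k$ at each point. Let $\partial U(z)$ be the resulting subgradient of $U$. It is bounded on $\Omega$, and $\langle\partial U(z)-\partial U(z'),z-z'\rangle\ge|z-z'|^2$.

Choose $O(\eta^{-K})$ points $z_j\in\Omega$ such that the vectors $\partial U(z_j)$ form an $\eta$-net of $\partial U(\Omega)$. Let $\ell_j$ be the affine tangent to $U$ at $z_j$. If $|\partial U(z)-\partial U(z_j)|\le\eta$, then $|z-z_j|\le\eta$ and
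\[
0\le U(z)-\ell_j(z)\le\langle\partial U(z)-\partial U(z_j),z-z_j\rangle\le\eta^2 .
\]
Thus $U\le\max_j\ell_j+\eta^2$ on $\Omega$. The coefficients of $\ell_j$ are bounded. Round them to obtain an affine $\tilde\ell_j$, from a fixed set of size $(C/\eta^2)^{K+1}$, with $|\tilde\ell_j-\ell_j|\le\eta^2$ on $\Omega$. The compact cells $D_j=\{z\in\Omega:\tilde\ell_j(z)=\max_i\tilde\ell_i(z)\}$ cover $\Omega$, and $U-\ell_j\le3\eta^2$ on $D_j$.

In each nonempty $D_j$, choose a simplex with vertices in $D_j$ and maximal volume within the affine hull of $D_j$. By Cramer's rule, the points of $D_j$ have barycentric coordinates in $[-1,1]$. For $z\in\Omega$, take the first cell containing $z$, and let $Qu(z)$ be the affine interpolant of $u$ at the vertices of its simplex. This operator is determined by the list $(\tilde\ell_j)$. Counting the lists gives the bound on $|\cQ_\eta|$, and part 1 is immediate.

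For part 2, fix $j$. Let $\Delta_k(z)\ge0$ be the gap between $\varphi_k+\psi_k$ and its tangent at $z_j$. On $D_j$,
\[
|z-z_j|^2/2+\sum_k\mu_k\Delta_k(z)=U(z)-\ell_j(z)\le3\eta^2 .
\]
In particular, $\Delta_k(z)\le8|z-z_j|\lesssim\eta$ there. The function $u_k$ differs from an affine function by at most $\Delta_k$, and $Q$ reproduces affine functions. For $z$ assigned to $D_j$, it follows that
\[
|u_k(z)-Qu_k(z)|\le\Delta_k(z)+\sum_{x}\Delta_k(x),
\]
where $x$ runs over the at most $K+1$ vertices. Both claims follow.
\end{proof}

\subsubsection*{Sparsifying many outputs at once}
Fix $0<\delta\le1$ and an integer $m\ge1$. Put
\[
\Lambda=\log(4m/\delta),\qquad J=\lceil\log_2(2/\delta)\rceil\lesssim\Lambda .
\]
Let $S$ be a $\delta$-net of $\Omega$ with $|S|\le(3/\delta)^K$, and let $\|\cdot\|_S$ be the maximum norm on $S$. For $\delta\le\eta\le1$, let $V_\eta$ consist of the functions $Qv$ for which $Q\in\cQ_\eta$ and the node values of $v$ lie in $\delta\mathbb Z\cap[-9,9]$. Then
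\begin{equation}\label{V}
\log|V_\eta|\lesssim\eta^{-K}\Lambda .
\end{equation}
With a sufficiently large constant $C$, set
\begin{equation}\label{M}
M(a)=\Big\lceil C\Lambda^3\Big\{1+\frac{(a\wedge\eta)(a\wedge\eta^2)}{\delta^2}\Big\}\Big\rceil .
\end{equation}

\begin{lemma}\label{lem:sparse}
Let $u_k\in\DC(2)$ be finitely many functions with $\|u_k\|_\infty\le a$, where $0<a\le2$. Let $\pi$ be a probability vector, and suppose that $\sum_k\pi_kc_{ik}^2\le s\le2$ for $i=1,\dots,m$. Put $M=M(a)$. There are indices $k_1,\dots,k_M$, coefficients $\tilde c_{it}\in\{0,c_{ik_t}\}$ and functions $v_i\in V_\eta$ such that, for every $i$,
\[
\frac1M\sum_{t=1}^M\tilde c_{it}^2\le s+\frac1J,\qquad
\Big\|\sum_k\pi_kc_{ik}u_k-\frac1M\sum_{t=1}^M\tilde c_{it}u_{k_t}-v_i\Big\|_S\lesssim\delta .
\]
\end{lemma}
\begin{proof}
Write $a'=a\wedge\eta$ and $b=a\wedge\eta^2\le a'$. For each $i$, take $Q_i$ from Lemma \ref{lem:partition} with $\mu_k=\pi_kc_{ik}^2$, and put $r_{ik}=u_k-Q_iu_k$. The two parts of that lemma give, pointwise on $\Omega$,
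\[
|r_{ik}|\lesssim a',\qquad\sum_k\pi_kc_{ik}^2|r_{ik}|\lesssim b .
\]
Let $\bar c_{ik}=c_{ik}1\{|c_{ik}|\le b/\delta\}$. The error of this truncation is
\[
\sum_k\pi_k|c_{ik}-\bar c_{ik}|\,|r_{ik}|\le\frac\delta b\sum_k\pi_kc_{ik}^2|r_{ik}|\lesssim\delta .
\]
Draw $k_1,\dots,k_M$ independently from $\pi$, and set $\tilde c_{it}=\bar c_{ik_t}$. For fixed $i$ and $z$, the variables $\tilde c_{it}r_{ik_t}(z)$ are $O(a'b/\delta)$ and have second moment $O(a'b)$. By Bernstein's inequality, their average is within $\delta$ of its mean, except with probability $2\exp\{-cM\delta^2/(a'b)\}$.

The variables $\tilde c_{it}^2$ lie in $[0,a'b/\delta^2]$ and have mean at most $s$. Their average is therefore at most $s+1/J$, except with probability $\exp\{-cM\delta^2/(J^2a'b)\}$. By (\ref{M}), some draw meets all these requirements for all $i\le m$ and $z\in S$.

For this draw, $w_i=\sum_k\pi_kc_{ik}u_k-M^{-1}\sum_t\tilde c_{it}u_{k_t}$ satisfies $\|w_i-Q_iw_i\|_S\lesssim\delta$ and $\|w_i\|_\infty\le2(\sqrt2+\sqrt3)<8$. Rounding its node values gives $v_i\in V_\eta$ within $(K+1)\delta$ of $Q_iw_i$.
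\end{proof}

\begin{lemma}\label{lem:dictionary}
Let $\cD\subset\DC(1)$ be a finite set of functions bounded by $2$ on $\Omega$. Then $\aco\,\cD$ can be covered by $\exp\{C\delta^{-\alpha_2}\Lambda^3\log(4|\cD|/\delta)\}$ balls of radius $C\delta$ in $\|\cdot\|_S$.
\end{lemma}
\begin{proof}
Write an element of the hull as $\sum_k\pi_kc_ku_k$ with $u_k\in\cD$ and $|c_k|\le1$. Apply Lemma \ref{lem:sparse} to this single output, with $a=2$ and $\eta=\delta^{2/(K+3)}$. Then $\eta^{-K}=\eta^3/\delta^2=\delta^{-\alpha_2}$. It remains to specify one element of $V_\eta$, together with $O(\Lambda^3\delta^{-\alpha_2})$ elements of $\cD$ and their coefficients to accuracy $\delta$.
\end{proof}

\subsubsection*{Adding one layer}
Let $\cW_l(m)$ be the set of $m$-tuples of finite depth-$l$ networks that \emph{share their first $l-1$ layers}, each with $\sW\le1$ and with value at the origin in $[-1,1]$. Let $\cP_l(m)$ be the set of $m$-tuples of finite depth-$l$ networks with $\sP\le1$ and the same condition at the origin, with no sharing required. Denote their entropies in the metric $\max_i\|f_i-f_i'\|_\infty$ by $T^\sW_l(m,\delta)$ and $T^\sP_l(m,\delta)$. As always, the centers belong to the class.

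\begin{lemma}\label{lem:layer}
Let $l\ge1$, $\delta\le\eta\le1$ and $a_j=2^{1-j}$. Then
\[
T_{l+1}(m,C\Lambda\delta)\ \le\ C\Lambda^4m\big(\eta^{-K}+\delta^{-\alpha_2}\big)+\sum_{j=0}^{J-1}T_l\big(M(a_j),a_{j+1}\big).
\]
This holds for $T=T^\sW$ and every $m$, and for $T=T^\sP$ and $m=1$.
\end{lemma}
\begin{proof}
Take a tuple in $\cW_{l+1}(m)$. We first write it in the form
\begin{equation}\label{rep}
f_i=d_i+\sum_k\pi_kc_{ik}(g_k)_+,\qquad\sum_k\pi_kc_{ik}^2\le1,
\end{equation}
where $\pi$ is a probability vector. If a shared matrix vanishes, the $f_i$ are constant and this is trivial. Otherwise rescale so that $\|W_1\|_F=\dots=\|W_l\|_F=1$. The output vectors then have norm at most one. Let $\pi_k$ be the squared norm of row $k$ of $W_l$. Zero rows give constants and are discarded. Let $g_k$ be the input of unit $k$ divided by $\sqrt{\pi_k}$, and let $c_{ik}$ be its weight in output $i$ divided by $\sqrt{\pi_k}$. This gives (\ref{rep}).

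Each $g_k$ is $1$-Lipschitz. If $|g_k(0)|>1$, move its bias until $g_k(0)$ is the nearer of $\pm1$. On $\Omega$ this changes $(g_k)_+$ only by a constant. We may thus assume $|g_k(0)|\le1$, $\|g_k\|_\infty\le2$ and $|d_i|\le2$. Any list of $M$ of the $g_k$, with repetitions allowed, now belongs to $\cW_l(M)$.

For the path norm and $m=1$, (\ref{peel}) gives the same representation, with lists in $\cP_l(M)$. The rest of the proof is common to both cases.

We proceed in stages $j=0,\dots,J$. At stage $j$ we hold a list of units $g_k$ and approximations $h_k$, which are depth-$l$ networks with $\sP\le1$ and $\|g_k-h_k\|_\infty\le a_j$. We also hold a probability vector $\pi$ and coefficients with $\sum_k\pi_kc_{ik}^2\le1+j/J$. They define the remainders
\[
\rho_{j,i}=\sum_k\pi_kc_{ik}\big\{(g_k)_+-(h_k)_+\big\}.
\]
At stage $0$ we use (\ref{rep}) and $h_k=0$, so that $\rho_{0,i}=f_i-d_i$.

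To pass to stage $j+1$, apply Lemma \ref{lem:sparse} with $u_k=(g_k)_+-(h_k)_+$ and $a=a_j$. These functions lie in $\DC(2)$ by Lemma \ref{lem:basic}. We obtain a list $(g_{k_t})$ of $M=M(a_j)$ units. Let $(h_t')$ be a nearest center to this list in a fixed minimal $a_{j+1}$-cover of the class of $M$-tuples. Stage $j+1$ consists of the $g_{k_t}$, the $h_t'$, uniform weights and the coefficients $\tilde c_{it}$. On $S$,
\begin{equation}\label{telescope}
\rho_{j,i}=\rho_{j+1,i}+\frac1M\sum_t\tilde c_{it}\big\{(h_t')_+-(h_{k_t})_+\big\}+v_{j,i}+O(\delta),\qquad v_{j,i}\in V_\eta .
\end{equation}
Let $\cD$ consist of the positive parts of all components of the $J$ chosen centers. Then $\log|\cD|\lesssim\Lambda$, and the middle term of (\ref{telescope}) lies in $3\,\aco\,\cD$. Since $a_J\le\delta$, we have $\|\rho_{J,i}\|_\infty\le2\delta$. Summing (\ref{telescope}) over $j$, we find that $f_i$ is within $CJ\delta$, on $S$, of an element of
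\[
d_i+3J\,\aco\,\cD+\sum_{j<J}v_{j,i}.
\]

It remains to count. The $J$ centers are common to all outputs, and they determine $\cD$. The logarithm of the number of ways to choose them is the sum in the statement. Given $\cD$, each output needs $d_i$ to accuracy $\delta$, $J$ elements of $V_\eta$, and one ball from Lemma \ref{lem:dictionary}. By (\ref{V}), this adds at most $C\Lambda^4(\eta^{-K}+\delta^{-\alpha_2})$ per output.

Two tuples with the same description are within $CJ\delta$ on $S$. They are $1$-Lipschitz, so they are within $C\Lambda\delta$ on $\Omega$. Choosing one tuple for each description gives the cover.
\end{proof}

\subsubsection*{The upper bound}
Write $\preceq$ for an inequality that holds up to a factor $C\Lambda^C$. The bounds below are sums of powers of $\delta$. The radius $C\Lambda\delta$ in Lemma \ref{lem:layer} can therefore be replaced by $\delta$ at the cost of such a factor. The sum in that lemma has $J\lesssim\Lambda$ terms, and in each of them $a_j\ge\delta$ and $\log(4M(a_j)/a_{j+1})\lesssim\Lambda$.

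We use two elementary facts. First, $a\wedge\eta^2\le a^{\beta-1}\eta^{2(2-\beta)}$ for $1\le\beta\le2$. Hence, for $a\ge\delta$,
\begin{equation}\label{fact1}
M(a)\,a^{-\beta}\preceq\delta^{-\beta}+\eta^{4-2\beta}\delta^{-2}.
\end{equation}
Second, the recursion (\ref{alpha}) says that
\begin{equation}\label{fact2}
\eta=x^{\alpha_{l+1}/K}\qquad\Longrightarrow\qquad\eta^{-K}=\eta^{4-2\alpha_l}x^{-2}=x^{-\alpha_{l+1}}.
\end{equation}

\paragraph{Depth two.} Affine functions have $T_1(M,a)\lesssim M\log(4/a)$. With $\eta=\delta^{2/(K+3)}$ we have $M(a)\preceq\delta^{-\alpha_2}$ for all $a$. Lemma \ref{lem:layer} gives
\[
T_2^\sW(m,\delta)\preceq m\,\delta^{-\alpha_2},\qquad T_2^\sP(1,\delta)\preceq\delta^{-\alpha_2}.
\]

\paragraph{The path norm.} Suppose that $T_l^\sP(1,\delta)\preceq\delta^{-\alpha_l}$ for all $\delta$. Since $T_l^\sP(M,a)\le M\,T_l^\sP(1,a)$, Lemma \ref{lem:layer} and (\ref{fact1}) give
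\[
T^\sP_{l+1}(1,C\Lambda\delta)\preceq\eta^{-K}+\delta^{-\alpha_l}+\eta^{4-2\alpha_l}\delta^{-2}.
\]
Choosing $\eta$ by (\ref{fact2}) with $x=\delta$ yields $T^\sP_{l+1}(1,\delta)\preceq\delta^{-\alpha_{l+1}}$.

\paragraph{The weight norm.} We show by induction on $l\ge2$ that, for all $m$ and $\delta$,
\begin{equation}\label{shared}
T_l^\sW(m,\delta)\preceq\sqrt m\,\delta^{-\alpha_3}+m\,\delta^{-\alpha_2}.
\end{equation}
The case $l=2$ was just proved. Assume (\ref{shared}) at depth $l$. For $a\ge\delta$ we have $M(a)\preceq a^2/\delta^2$. Since $\alpha_3\ge1$, it follows that
\[
\sqrt{M(a)}\;a^{-\alpha_3}\preceq\delta^{-1}a^{1-\alpha_3}\le\delta^{-\alpha_3}.
\]
Inserting this bound and (\ref{fact1}), with $\beta=\alpha_2$, into Lemma \ref{lem:layer} gives
\[
T^\sW_{l+1}(m,C\Lambda\delta)\preceq m\big(\eta^{-K}+\eta^{4-2\alpha_2}x^{-2}\big)+m\,\delta^{-\alpha_2}+\delta^{-\alpha_3},\qquad x=\delta\sqrt m .
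\]
If $x>1$, take $\eta=1$. The first term is then at most $2m$. If $x\le1$, take $\eta=x^{\alpha_3/K}$, which lies in $[\delta,1]$. By (\ref{fact2}), the first term equals $2m^{1-\alpha_3/2}\delta^{-\alpha_3}\le2\sqrt m\,\delta^{-\alpha_3}$. This proves (\ref{shared}) at depth $l+1$.

Taking $m=1$ gives the exponent $\alpha_3$ at every depth $L\ge3$, and completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}

Call the $i$th of the points $z_1,\dots,z_n\in\Omega$ \emph{$\omega$-isolated} if every other point of the list is at $\ell_\infty$ distance at least $1/\omega$ from it.

\begin{lemma}\label{lem:fit}
For $\omega\ge1$ and $t_1,\dots,t_n\in[-1,1]$, there is a function $G$ with $\|G\|\lesssim\omega^{K/\alpha}$ such that $G(z_i)=t_i$ at the $\omega$-isolated points and $G(z_i)=0$ at the others.
\end{lemma}
\begin{proof}
Every point satisfies $\Phi_j(z_i)=1$ for some $j$ and some shift $s\in\{0,1/2\}^K$. For each isolated point, choose one such bump and give it the coefficient $t_i$. This bump vanishes at all other points of the list. The sum of the chosen bumps is a sum of $2^K$ arrays, so Proposition \ref{prop:array} and (\ref{sum}) apply.
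\end{proof}

\paragraph{Part 1.} Lemma \ref{lem:fit} with $\omega\asymp n^{1/K}$ gives the upper bound. Suppose next that all sign patterns on some $n$ points can be fitted with norm at most $t$. The fitting functions are $t$-Lipschitz, so they lie in $(t+1)\cF$. Their mutual uniform distances are at least $2$. Hence $n\log2\le H_\infty(\cF,c/(t+1))$, and Theorem \ref{thm:entropy} gives $t\gtrsim n^{1/\alpha}/\log^Cn$.

\paragraph{Part 2.} Least squares over a minimal uniform $\delta$-cover has risk $O(\delta^2+H_\infty(\cF,\delta)/n)$, by the usual oracle inequality for a finite, uniformly bounded class. Take $\delta=n^{-1/(2+\alpha)}$.

For the lower bound, put $\omega^K=n^{\alpha/(2+\alpha)}$ and $h=c\omega^{-K/\alpha}$. Give arbitrary signs to the bumps inside $\Omega$ and multiply by $h$. These functions form a hypercube in $\cF$ of dimension at least $c\omega^K$. Neighboring vertices have squared $L_2$ distance of order $h^2\omega^{-K}$, and their sample distributions have Kullback--Leibler divergence $O(nh^2\omega^{-K})=O(1)$. Assouad's lemma \cite[Theorem 2.12]{tsy} gives a risk of order at least $h^2\asymp n^{-2/(2+\alpha)}$. \hfill$\blacksquare$

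\section{Proofs for Section \ref{sec:factor}}

Rescaling $X$ multiplies the norms of all interpolating networks by the same factor, and leaves $\tau$ and the predictions unchanged. We therefore assume $\|A\|=1$, so that $\tau=\tr(\se)$. Write $r=\re$ and $\kappa=\|A^+\|$. Let $\mathbf X$, $\mathbf E$ and $\tilde{\mathbf E}$ be the matrices with rows $X_i$, $E_i$ and $\tilde E_i$.

\subsection{Proof of Proposition \ref{prop:compare}}

For a fixed positive semi-definite $\Gamma$, with probability at least $1-2e^{-n}$,
\[
\|\tilde{\mathbf E}\Gamma\tilde{\mathbf E}^\top-\tr(\Gamma)I_n\|\lesssim\sqrt n\,\|\Gamma\|_F+n\|\Gamma\| .
\]
This is the Hanson--Wright inequality combined with a net of the sphere; see \cite[Appendix A.1]{bsw}. Let $\Pi$ project onto the orthogonal complement of the range of $A$. We apply the bound to $\Gamma=\se$ and to $\Gamma=\se^{1/2}\Pi\se^{1/2}$. Both have $\|\Gamma\|\le\tau/r$, $\|\Gamma\|_F\le\tau/\sqrt r$ and $\tau(1-K/r)\le\tr(\Gamma)\le\tau$. Moreover, $\mathbf X\mathbf X^\top$ dominates $\mathbf X\Pi\mathbf X^\top=\mathbf E\Pi\mathbf E^\top$. So with probability at least $1-4e^{-n}$,
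\begin{equation}\label{gram}
\|\mathbf E\|^2\le(1+\gamma)\tau,\qquad\lambda_{\min}(\mathbf X\mathbf X^\top)\ge(1-\gamma)\tau,\qquad\text{where }\gamma=C\sqrt{n/r}\le1/2 .
\end{equation}
We work on this event. Apply part 2 of Lemma \ref{lem:basic} to the empirical law of the pairs $(AZ_i,E_i)$. Every network $f$ on $\R^p$ with $\sP\le t$ then satisfies
\begin{equation}\label{perturb}
\frac1n\sum_i\big(f(X_i)-f(AZ_i)\big)^2\le(1+\gamma)\lambda^2t^2 .
\end{equation}
In particular, $\|y-\wh F\|_n\le\sqrt{1+\gamma}\,\lambda\wh N$. Replacing $W_1$ by $W_1A$ shows that $\|\wh F\|\le\wh N$. It remains to bound $\wh N$.

By approximation, it suffices to treat a finite network $G$, of norm $t$ say. The network $f_0(x)=G(A^+x)$ has norm at most $\kappa t$, and $f_0(AZ_i)=G(Z_i)$. By (\ref{perturb}), the residuals $y_i-f_0(X_i)$ have root mean square at most
\[
u=\|y-G\|_n+2\kappa\lambda t .
\]
By (\ref{gram}), a linear function with slope of norm at most $u/(\lambda\sqrt{1-\gamma})$ interpolates these residuals. On the sample, a chain of single units with large biases computes this function with the same norm. Placing it beside $f_0$, as in (\ref{sum}), gives an interpolating network. Therefore
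\[
\lambda\wh N\le\Big(1+\frac1n\Big)\Big\{\Big(\frac u{\sqrt{1-\gamma}}\Big)^{2/L}+(\kappa\lambda t)^{2/L}\Big\}^{L/2}.
\]
All quantities on the right are bounded in terms of $D$. The map $x\mapsto x^{L/2}$ is Lipschitz on bounded intervals, and $\lambda t\le C(D)(\lambda t)^{2/L}$. The claim follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:factor}}

Part 2 of Lemma \ref{lem:basic}, applied to fresh noise $E$, gives for every $z$
\begin{equation}\label{fresh}
\EE\big(\wh f(Az+E)-\wh F(z)\big)^2\le\wh N^2\|\se\|=(\lambda\wh N)^2\,\frac nr .
\end{equation}
Also, for real $x$ and $|x^*|\le B$, clipping satisfies
\begin{equation}\label{clip}
(x-x^*)^2\wedge1\ \le\ ([x]-x^*)^2\ \le\ (x-x^*)^2\wedge(2B+1)^2 .
\end{equation}
Put $h=\wh F-f^*$, and let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to averages over the sample.

\paragraph{Part 1.} With probability at least $1-e^{-cn}$ we have $\|\eps\|_n\le2\sep$. Since $\lambda\le1$, Proposition \ref{prop:compare} applies with $G=f^*$. It gives $\lambda\wh N\lesssim1$ and $\|\eps-h\|_n\le\|\eps\|_n+C\Delta$, where
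\[
\Delta=(\tau/n)^{1/L}+\sqrt{n/r}+1/n .
\]
Squaring, we obtain
\begin{equation}\label{basicineq}
\|h\|_n^2\le2\langle\eps,h\rangle_n+C\Delta .
\end{equation}
The function $\wh F$ is $(C/\lambda)$-Lipschitz and $\|\wh F\|_n\lesssim1$. Hence $|\wh F(0)|\lesssim1/\lambda$, and $\wh F$ belongs to the deterministic class $(C/\lambda)\cF$.

Let $\delta=(\tau_*\log^{C_0}n/\tau)^{1/4}\le1$. Both $\lambda$ and $\delta$ are at least $1/n$, and $\lambda^{-\alpha}/n=(\tau_*/\tau)^{\alpha/2}$. By Theorem \ref{thm:entropy}, the class has a uniform $\delta$-cover whose log-cardinality $H$ satisfies
\[
\frac{H+\log n}{n}\lesssim\delta^{-\alpha}\Big(\frac{\tau_*}\tau\Big)^{\alpha/2}\log^Cn\le\delta^{\alpha}\le\delta,
\]
provided $C_0$ is large enough. Apply the Gaussian tail bound and Bernstein's inequality to each $h_0=F_0-f^*$, with $F_0$ a center. With probability at least $1-2/n$, all of them satisfy
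\[
\langle\eps,h_0\rangle_n\lesssim\sqrt\delta\,\|h_0\|_n,\qquad\EE[h_0(Z)^2\wedge1]\le2\|h_0\|_n^2+C\delta .
\]
Take the center nearest to $\wh F$. Then (\ref{basicineq}) gives $\|h\|_n^2\lesssim\Delta+\delta+\sqrt\delta\,\|h\|_n$. Consequently,
\[
\|h\|_n^2\lesssim\Delta+\delta\qquad\text{and}\qquad\EE[h(Z)^2\wedge1]\lesssim\Delta+\delta .
\]
By (\ref{fresh}), the first bound controls $R_n(\wh f)-\sep^2$. By (\ref{fresh}) and (\ref{clip}), the second controls $R([\wh f])-\sep^2$.

\paragraph{Part 2.} We have $\lambda n^{1/\alpha}=\sqrt{\tau/\tau_*}\to0$. Choose $t_n\to\infty$ so slowly that $\lambda t_n(nt_n)^{1/\alpha}\to0$, and put $\omega^K=nt_n$. Lemma \ref{lem:fit} provides $G$ with $\lambda\|G\|\to0$, which equals $y_i$ at each $\omega$-isolated $Z_i$ with $|y_i|\le t_n$, and equals zero at the other sample points.

Given $(Z_1,y_1)$, the point $Z_1$ fails to be isolated with probability $O(n\omega^{-K})=O(1/t_n)$, because the density is bounded. Hence
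\[
\EE\|y-G\|_n^2\le\EE\big[y^21\{|y|>t_n\}\big]+C/t_n\to0 .
\]
By Proposition \ref{prop:compare}, both $\|y-\wh F\|_n=\|\eps-h\|_n$ and $\lambda\wh N$ tend to zero in probability. So $\|h\|_n^2\to\sep^2$, and (\ref{fresh}) gives $R_n(\wh f)\to2\sep^2$.

\paragraph{Part 3.} Let $k$ be a large fixed integer. Let $Z$ be uniform on $kn$ points of $\Omega$ with mutual $\ell_\infty$ distances at least $1/\omega$, where $\omega^K\asymp kn$. Construct $G$ as in Part 2 with this $\omega$. A sample point is isolated unless it is repeated, and it is repeated with probability at most $1/k$. Thus $\EE\|y-G\|_n^2\le C/k+o(1)$.

Use Markov's inequality, Proposition \ref{prop:compare} and the law of large numbers. For $k$ and then $n$ large enough, the following hold together with probability at least $1/2$:
\begin{itemize}
\item $\|y-\wh F\|_n^2\le\sep^2/40$ and $\lambda\wh N\lesssim1$;
\item at most $n/10$ indices belong to repeated points;
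\item at least $3n/10$ indices have $|\eps_i|\ge\sep$.
\end{itemize}
By the first item, at most $n/10$ indices have $|\eps_i-h(Z_i)|>\sep/2$. So $|h|\ge\sep/2$ on at least $n/10$ distinct atoms of the law of $Z$, and
\[
\EE[h(Z)^2\wedge1]\ge\frac{(\sep^2/4)\wedge1}{10k}.
\]
The right side of (\ref{fresh}) tends to zero. The claim now follows from (\ref{clip}). \hfill$\blacksquare$

\end{document}
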